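\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\K}{\mathsf K}
\newcommand{\sn}{\mathsf s}
\newcommand{\cs}{\mathsf c}
\newcommand{\Om}{\widetilde\Omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The $n$th-Smallest-Eigenvalue Distribution of the\\
Laguerre Ensemble for Large $n$ and All $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed $\beta>0$ and $\alpha>-1$ we determine, up to a factor
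$1+o(1)$, the probability that a long interval at the hard edge of the
Laguerre ensemble contains exactly $n$ eigenvalues, and the density of the
$n$th smallest eigenvalue at the end of that interval. The formulae hold
uniformly while the ratio of $n$ to the expected number of eigenvalues in
the interval stays in a compact subset of $(0,\infty)$. They are explicit in
terms of elliptic integrals and the Barnes double gamma function. The same
results are proved for the ${\rm Sine}_\beta$ process. In the corresponding
range the generating function of the number of eigenvalues is shown to
contain a theta function.
\end{abstract}

\section{Introduction}

Chen and Manning \cite{CM} used Dyson's continuum approximation \cite{Dy62}
to compute the distributions of the smallest and the two smallest eigenvalues
of the Laguerre ensemble, whose density is proportional to
\begin{equation}\label{lag}
\prod_{j=1}^N x_j^{\alpha}e^{-x_j}\prod_{i<j}|x_i-x_j|^\beta,
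\qquad 0<x_1<\dots<x_N .
\end{equation}
They left two matters open. The approximation, with its entropic term for
$\beta\ne2$, had no proof, and its extension to the $n$ smallest eigenvalues
was only proposed. This paper treats the $n$th smallest eigenvalue
rigorously, in the regime where the eigenvalues below it are numerous enough
to form a fluid of their own.

As $N\to\infty$ the numbers $4\sqrt{2Nx_j/\beta}$ converge in law to the
\emph{hard-edge} process $\ell_1<\ell_2<\cdots$ \cite{RR}. Let $\N(L)$ count
its points in $(0,L]$; the scaled variable of \cite{CM} is $s=(\beta L/4)^2$.
We treat the \emph{bulk} at the same time. There $\N(L)$ counts the points in
$(0,2L]$ of the ${\rm Sine}_\beta$ process of density $1/2\pi$ \cite{VV}, and
$2\ell_n$ is its $n$th positive point. In both cases we write
\[
E_\beta(n;L)=\PP(\N(L)=n),\qquad
p_\beta(n;L)=\frac{d}{dL}\PP(\ell_n\le L).
\]

Most of what is known for general $\beta$ concerns $n=0$. The asymptotics of
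$E_\beta(0;L)$ were proved up to a constant factor in \cite{VVgap,RRZ}; see
\cite{gap1,gap2} for recent refinements, and \cite{FW,Fo} for the
predictions at fixed $n$. The preprint \cite{indep} gives local asymptotics
for the sine and Airy processes when the distance of $n$ from its mean is of
the order of the variance, which in the bulk is of order $\ln L$.

When $n$ is a fixed multiple of its mean, different from one, the fluid
splits into two pieces. Dyson \cite{Dy95} and Fogler and Shklovskii
\cite{FS} studied this situation in the bulk by the continuum approximation.
Holcomb and Valk\'o \cite{HV} in the bulk, and Holcomb \cite{Ho} at the hard
edge, proved large deviation principles. These determine probabilities up to
a factor $e^{o(L^2)}$, and we know of no sharper result in this regime for
general $\beta$. For $\beta=2$, Dyson \cite{Dy95} found elliptic oscillations
in the generating function, which were later established by Riemann--Hilbert
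methods \cite{BDIK}.

We reduce the factor $e^{o(L^2)}$ to $1+o(1)$ for every $\beta$. Put
\[
\begin{array}{llll}
\text{bulk:}&\kappa=1,&a=0,&\delta=0,\\
\text{hard edge:}&\kappa=2,&a=2(\alpha+1)/\beta-1,&\delta=a+\frac12-\frac1\beta,
\end{array}
\]
so that $\N(L)$ is typically close to $L/\pi\kappa$. Let
\[
h=\frac\beta2,\quad D=\frac\kappa h,\quad B=\frac{h+h^{-1}}{12},\quad
b_1=\frac{4B-1}{\kappa},\quad b_2=\frac{\beta a^2}{8}-\frac{\kappa B}{2}.
\]
Let $\Gamma_2$ be Barnes' double gamma function with periods $1,h$: its
logarithm is the derivative at $t=0$ of the continuation of
$\sum_{i,j\ge0}(z+i+jh)^{-t}$. For real $y$ set
\begin{equation}\label{G}
G(y)=\frac{h^{y^2/h}\,\Gamma_2(1)^2}{|\Gamma_2(1+iy)|^2}
=\lim_{M\to\infty}M^{-y^2/h}\prod_{j=0}^{M-1}
\frac{\Gamma(1+jh)^2}{|\Gamma(1+jh+iy)|^2}.
\end{equation}

For $\mu<1$ let $\K,\mathsf E$ be the complete elliptic integrals of
parameter (squared modulus) $\mu$, and let $q=\mu/16+\cdots\in(-1,1)$ be the
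nome. The function $J=\mathsf E-(1-\mu)\K$ increases from $-\infty$ to $1$
and vanishes at $0$. A \emph{chemical potential} $\gamma>-L/\pi D$ therefore
determines $\mu$ through
\begin{equation}\label{mu}
J(\mu)=-\pi D\gamma/L .
\end{equation}
The free energies and the amplitude that we need are
\begin{align}
A(\gamma,L)&=-\frac{\mu L^2}{8D}+\frac{\pi\gamma L}{4\K}
+\frac{D\gamma^2}{2}\Big[\ln\frac{LJ}{2\pi q}-\frac32\Big],\label{A}\\
\Omega&=A+\frac2\kappa\ln G\Big(\frac{\kappa\gamma}{2}\Big)-\pi\delta\gamma,
\qquad
\Om=\Omega+\ln\frac{\pi\kappa\gamma}{1-e^{-\pi\kappa\gamma}},\\
R(\mu)&=\Big(\frac{\pi}{2\K}\Big)^{1/2}
\Big(\frac{\pi\mu}{4J}\Big)^{b_1}(1-\mu)^{b_2}.
\end{align}
All are smooth at $\gamma=0$. Primes on $A,\Omega,\Om$ denote derivatives in
$\gamma$, and $\sim$ means that the ratio tends to one. Throughout,
$\beta>0$ and $\alpha>-1$ are fixed, and each result holds both at the hard
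edge and in the bulk.

\begin{theorem}\label{main}
Let $0<\varepsilon<1$. There is a compact interval
$\C\subset(-1/\pi D,\infty)$ such that, for large $L$ and
$\varepsilon L\le n\le L/\varepsilon$, each of the equations
$\Omega'=\pi\kappa n$ and $\Om'=\pi\kappa n$ has exactly one root with
$\gamma/L\in\C$. As $L\to\infty$, uniformly in these $n$,
\begin{align}
E_\beta(n;L)&\sim\frac{\pi\kappa R}{\sqrt{2\pi\Omega''}}\,
e^{\Omega-\pi\kappa n\gamma}&&\text{at the first root},\label{Emain}\\
p_\beta(n;L)&\sim\frac{\pi\mu}{4J}\,\frac{R}{\sqrt{2\pi\Omega''}}\,
e^{\Om-\pi\kappa n\gamma}&&\text{at the second root}.\label{pmain}
\end{align}
\end{theorem}

\begin{theorem}\label{theta}
As $L\to\infty$, uniformly for $\gamma/L$ in a compact subset of
$(-1/\pi D,\infty)$,
\[
\EE\,e^{\pi\kappa\gamma\N(L)}\sim R\,e^{\Omega}\sum_{j\in\mathbb Z}
\exp\Big(-\frac{2j^2\Omega''}{\kappa^2}+\frac{2ij\Omega'}{\kappa}\Big).
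\]
\end{theorem}

Theorem \ref{main} covers typical, moderate and large deviations in one
formula. Away from the mean it simplifies.

\begin{corollary}\label{cor}
Let $n/L$ stay in a compact subset of $(0,\infty)\setminus\{1/\pi\kappa\}$.
Put $\hat n=n+[\delta\pm(\frac12-\frac1\beta)]/\kappa$, with the upper sign
if $n<L/\pi\kappa$. Let $\K_*=-\K\ln|q|/\pi$, and define $\mu$ by
$\pi\kappa\hat n/L=(\frac\pi2-J\K_*)/\K$. Then, uniformly as $L\to\infty$,
\begin{equation}\label{explicit}
E_\beta(n;L)\sim\Gamma_2(1)^{4/\kappa}
\Big(\frac{\pi\kappa\beta}{8\K_*}\Big)^{1/2}
\Big(\frac{\beta|\mu|L}{16}\Big)^{b_1}(1-\mu)^{b_2}
\exp\Big(-\frac{\beta\mu L^2}{16\kappa}+\frac{\beta\hat nLJ}{4}\Big).
\end{equation}
\end{corollary}

Thus the terms of order $L$ in the free energy, Dyson's entropic term among
them, amount to the shift of the charge from $n$ to $\hat n$.

The idea of the proof is as follows. We represent $\ell_n$ as a hitting time
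of a single diffusion whose time is $L$. For each $\gamma$ we construct an
approximate martingale of this diffusion, with an error that is integrable up
to $L=\infty$. Its mean can therefore be found by letting $L\to\infty$ at
\emph{fixed} $\gamma$, even though we use it when $\gamma$ is of order $L$.
At fixed $\gamma$ the problem is that of a Fisher--Hartwig jump, which we
reduce to the Morris integral. Exponential tilting then gives a central limit
theorem, and log-concavity makes it pointwise.

Section 2 sets out the two descriptions of the eigenvalues that we use.
Section 3 computes the free energy. Section 4 proves the results above and
compares them with exact formulae, and Section 5 concludes. The elliptic
integrals are evaluated in the Appendix. Positive constants $c,C$ may depend
on $\beta$, $\alpha$ and the range of $\gamma/L$, and in Section 3.1 on
$\gamma$.

\section{Two Descriptions of the Eigenvalues}

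\subsection{The Coulomb Gas on a Circle}

Consider $M$ points $x_j$ on a circle of length $2\pi M$. In the bulk case
their density is proportional to $\prod_{i<j}|\sin\frac{x_i-x_j}{2M}|^\beta$.
In the hard-edge case $M=2N$, the points are $\pm x_1,\dots,\pm x_N$ with
$0<x_j<\pi M$, and the density is proportional to
\[
\prod_{i<j\le N}\Big|\sin\frac{x_i-x_j}{2M}\sin\frac{x_i+x_j}{2M}\Big|^\beta
\prod_{j\le N}\Big|\sin\frac{x_j}{M}\Big|^{2\alpha+1}.
\]
These are the circular and Jacobi ensembles. As $M\to\infty$ they converge
to ${\rm Sine}_\beta$ \cite{KS,Na} and to $\{\pm\ell_j\}$ \cite{HM,LV},
respectively.

For $\eta=\im z>0$ define, with the sum over all $M$ points,
\[
k(x)=\frac1{2M}\cot\frac{x}{2M},\qquad m(z)=\sum_jk(x_j-z),\qquad
P_\eta(x)=\im k(x-i\eta).
\]
The Poisson kernel $P_\eta$ has mass $\pi$, and
$P_\eta*P_\eta=\pi P_{2\eta}$.

Let $v$ be a smooth vector field on the circle, odd in the hard-edge case.
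Moving the particles along $v$ changes their law at a logarithmic rate
$\dv v$, Jacobian included, so that $\EE[F\dv v+v\cdot\nabla F]=0$ for smooth
$F$. Take $v_z(x)=k(x-z)$ in the bulk and $v_z(x)=k(x-z)+k(x+z)$ at the hard
edge. The identity $k(x-x')[k(x)-k(x')]=-k(x)k(x')-1/4M^2$ gives
\begin{equation}\label{loop}
\dv v_z=-h\Big(m^2+\frac14\Big)+(h-1)\frac{dm}{dz}
+\frac{\beta\delta}{M}\Big(m\cot\frac zM-\frac12\Big).
\end{equation}
At the hard edge we have written the density as the Vandermonde product of
all $M$ points to the power $h$, times
$\prod_{j\le N}|\sin(x_j/M)|^{\beta\delta}$.

The next estimate follows the method of Bourgade, Mody and Pain \cite{BMP}.

\begin{lemma}\label{local}
For $r\ge1$ and $\eta=\im z\ge1$,
\[
\|m(z)-i/2\|_{L^r}\le\frac{C\sqrt r}{M\sinh(\eta/M)}\le\frac{C\sqrt r}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $\eta\le M$, let $r$ be an integer and put $\Psi=m^2+\frac14$. We have
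$|v_z|\le C/\eta$ and $|k'(x-z)|\le\im k(x-z)/\eta$. The choice
$F=\overline\Psi|\Psi|^{2r-2}$ therefore gives
\[
\EE|\Psi|^{2r}\le\frac C\eta\,\EE\big[(1+|m|)|\Psi|^{2r-1}\big]
+\frac{Cr}{\eta^2}\,\EE\big[|m|^2|\Psi|^{2r-2}\big].
\]
Put $\xi=\|\Psi\|_{L^{2r}}$ and $t=\sqrt r/\eta$. Since
$|m|^2\le|\Psi|+\frac14$, H\"older's inequality gives
$\xi^2\le Ct\xi(1+\sqrt\xi)+Ct^2(1+\xi)$, so $\xi\le C(t+t^2)$. As
$\im m>0$, we have $|m-i/2|\le\min(2|\Psi|,|\Psi|^{1/2})$, and the bound
follows. For $\eta>M$, write the bounded analytic function
$e^{-iz/M}(m-i/2)$ as a Poisson average over the line $\im z=M$.
\end{proof}

The number of points in $[x,x+1]$ is at most $C\im m(x+i)$. It therefore has
Gaussian tails, uniformly in $x$ and $M$, and $\N(L)$ has all exponential
moments.

\subsection{The Phase and Its Reversal}

We use two known representations. Let $\mathcal Z$ be a complex Brownian
motion with standard real and imaginary parts, and let
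\begin{equation}\label{sine}
d\varphi_x=xe^{-\tau}d\tau
+\tfrac{2}{\sqrt\beta}\re\big[(e^{-i\varphi_x}-1)\,d\mathcal Z\big],
\qquad\varphi_x(0)=0 .
\end{equation}
Then $x\mapsto\varphi_x(\infty)/2\pi$ is the counting function of
${\rm Sine}_\beta$ \cite{VV}. Next consider the Stratonovich equation
\begin{equation}\label{phase}
d\theta=[Le^{-\tau}-f(\theta)]\,d\tau+\sqrt{2D}\,\sin\theta\circ d\mathcal W .
\end{equation}
At the hard edge take $f=(2a+1)\sin\theta$ and $\theta(0)=0$. Then $\N(L)$
is, jointly in $L$, the number of odd multiples of $\pi$ that $\theta$
reaches. This is the theorem of Ram\'{\i}rez and Rider \cite{RR}, whose
Riccati variable at time $2\tau$ is $\frac14Le^{-\tau}\cot(\theta/2)$; see
also \cite{Ho}. In the bulk, $\varphi_{2L}/2$ solves (\ref{phase}) with
$f=D\sin\theta\cos\theta$.

For the solution started at $\theta_0$ put
$I(\theta_0,L)=\lim\lfloor(\theta+\pi)/2\pi\rfloor$ at the hard edge and
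$I(\theta_0,L)=\limsup\theta/\pi$ in the bulk. Then $I$ is nondecreasing in
$\theta_0$, and $I(0,L)$ has the law of $\N(L)$. Adding $\pi\kappa$ to
$\theta_0$ adds one to $I$, in law.

Index the noise by the remaining drift $Le^{-\tau}$, so that the equations
for all $L$ are parts of one stochastic flow, and define
\[
\Theta_L=-\inf\{\theta_0:I(\theta_0,L)\ge0\}\ge0 .
\]
The flow from $L$ down to $L_1<L$ is an increasing diffeomorphism. It maps
$-\Theta_L$ to $-\Theta_{L_1}$ and is independent of $\Theta_{L_1}$. The
inverse flow solves the time-reversed Stratonovich equation \cite{Ku}. Hence
$\Theta$ is a diffusion in the time $\ln L$, with Stratonovich drift $L+f$
and noise coefficient $\sqrt{2D}\sin\Theta$. With $\sn=\sin\theta$ and
$\cs=\cos\theta$, its generator is
\begin{equation}\label{gen}
\mathcal G=L\partial_\theta+D\,\partial_\theta\,\sn^2\partial_\theta
+\sn(\cs-g)\partial_\theta,\qquad g=\nu+Q\cs .
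\end{equation}
Here $(\nu,Q)=(0,1)$ in the bulk and $(\nu,Q)=(-2a-1,D+1)$ at the hard edge.
By construction,
\begin{equation}\label{dual}
\PP(\Theta_L+\theta_0>\pi\kappa n)\le\PP(I(\theta_0,L)\ge n)
\le\PP(\Theta_L+\theta_0\ge\pi\kappa n).
\end{equation}
In particular $\Theta_L$ has all exponential moments.

We shall use the following \emph{averaging} fact. If $\phi$ is a
trigonometric polynomial of mean zero, then $\int\phi(\theta)\,d\tau\to0$ in
probability as $L\to\infty$, uniformly over bounded time intervals and
starting points. To see this, apply It\^o's formula to a primitive of $\phi$
divided by the drift $Le^{-\tau}$. The same holds for $\Theta$.

\begin{lemma}\label{basic}
Let $T_n=\inf\{L:\Theta_L\ge\pi\kappa n\}$.

{\rm(a)} $\Theta_L>\pi\kappa n$ for $L>T_n$, and $T_n$ has the law of
$\ell_n$.

{\rm(b)} The density $p_\beta(n;L)$ exists. Both it and $E_\beta(n;L)$ are
log-concave functions of $L$ in the bulk, and of $\ln L$ at the hard edge.

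{\rm(c)} Fix $\gamma\in\mathbb R$. Under the law weighted by
$e^{\gamma\Theta_L}$, the variable $\Theta_L$ becomes uniform modulo $2\pi$
as $L\to\infty$.
\end{lemma}

\begin{proof}
(a) The difference $\Theta-\pi\kappa n$ solves a linear equation with bounded
random coefficients and the positive source $L$. By variation of constants it
is positive at all times after one at which it is nonnegative. Now use
(\ref{dual}) with $\theta_0=0$.

(b) The circular density is log-concave on $0<x_1<\dots<x_M<2\pi M$. The
measure (\ref{lag}) is log-concave in the variables $\ln x_j$, because
$\ln\sinh$ is concave. The condition that a given point lie between the
$n$th and $(n+1)$th particles is jointly convex in that point and the
particles. Pr\'ekopa's theorem \cite{Pr} says that marginals of log-concave
functions are log-concave, and log-concavity passes to limits. A log-concave
law has a density unless it is a point mass. That is excluded because
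$\ell_n>0$, whereas $\PP(\N(L)\ge n)>0$ for every $L>0$ by the support
theorem for (\ref{phase}).

(c) Fix $t>0$. By averaging, the conditional law of
$\Theta_L-\Theta_{Le^{-t}}-L(1-e^{-t})$ given $\Theta_{Le^{-t}}$ tends to the
centred Gaussian of variance $Dt$. The convergence is uniform in the
conditioning, and all exponential moments are bounded. So for integer $j$,
\[
\limsup_{L\to\infty}|\EE e^{(\gamma+ij)\Theta_L}|\big/\EE e^{\gamma\Theta_L}
\le e^{-Dtj^2/2}.
\]
Let $t\to\infty$ and apply Weyl's criterion.
\end{proof}

\subsection{The Eigenvalues Far From the Origin}

The first statement below is Holcomb's hard-edge-to-bulk transition
\cite{Ho}. We include a short proof for all $\alpha>-1$.

\begin{lemma}\label{far}
As $L\to\infty$, the hard-edge process seen from $L$ converges to
${\rm Sine}_\beta$. The ${\rm Sine}_\beta$ process seen from $-L$ and from $L$
converges to a pair of independent copies of itself.
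\end{lemma}

\begin{proof}
In the bulk, $\varphi_{2L+x}-\varphi_{2L}$ solves (\ref{sine}) driven by the
Brownian motion $\mathcal Z_1=\int e^{-i\varphi_{2L}}d\mathcal Z$. By averaging
the cross brackets of $\mathcal Z$ and $\mathcal Z_1$ tend to zero, so the pair
converges to an independent pair. Its marginals are fixed. By Lusin's theorem
the convergence therefore survives the measurable map from noise to counting
function. Translation invariance gives the claim.

At the hard edge let $\theta_L$ solve (\ref{phase}) from $0$, and put
$\psi_x=\theta_{L+x}-\theta_L$. This solves (\ref{sine}) driven by
$i\sqrt2\int e^{-i\theta_L}d\mathcal W$, with an extra drift whose integral
tends to zero by averaging. Again by averaging, the driving martingale
converges to $\mathcal Z$. So $\psi_x$ converges in law to $\varphi_x$ on
bounded time intervals, jointly for finitely many $x$.

By (\ref{dual}) and Lemma \ref{basic}(c) with $\gamma=0$,
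\[
\EE I(\theta_0,\ell)=(\EE\Theta_\ell+\theta_0)/2\pi-\tfrac12+o(1)
\qquad(\ell\to\infty),
\]
uniformly in $\theta_0$. Also $d\,\EE\Theta_\ell/d\ell=1+O(1/\ell)$. Fix $t$
and let $j$ be the integer nearest to $\psi_x(t)/2\pi$. Apply the Markov
property at time $t$, changing first the starting point and then the drift.
For a given $\mathcal W$ the index $I$ is monotone under each change, so
\[
2\pi\,\EE|\N(L+x)-\N(L)-j|\le\EE|\psi_x(t)-2\pi j|+|x|e^{-t}+o(1).
\]
Let $L\to\infty$ and then $t\to\infty$. The right side tends to zero because
$\varphi_x(\infty)\in2\pi\mathbb Z$.
\end{proof}

\section{The Free Energy}

\subsection{Fixed Chemical Potential}

\begin{proposition}\label{FH}
For fixed $\gamma\in\mathbb R$, as $L\to\infty$,
\[
\EE\,e^{\pi\kappa\gamma\N(L)}\sim
G(\kappa\gamma/2)^{2/\kappa}\,(2L)^{D\gamma^2/2}\,e^{\gamma(L-\pi\delta)} .
\]
\end{proposition}

For $\beta=2$ this is known \cite{BW,BIP}, and the bulk case lies in the
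window treated in \cite{indep}. We use none of these. Our proof screens each
jump at a distance $\eta$ and then removes the screening by a change of
variables in the manner of Johansson \cite{Jo}. The idea of isolating a
singularity and calibrating it against a Selberg integral appears in
\cite{BF}.

\begin{proof}
We work on the circle. Put $y=\kappa\gamma/2$ and
\[
Y(x,\eta)=\int_0^\eta\re m(x+it)\,dt=\sum_j\chi_\eta(x_j-x).
\]
The function $\chi_\eta$ is odd, jumps by $\pi$ at $0$, and has derivative
$-P_\eta$ elsewhere. On $(0,2\pi M)$ we have $\chi_\infty(x)=\pi/2-x/2M$.
Consider
\[
\Sigma_1=-2yY(0,\eta),\qquad
\Sigma_2=\gamma\,[Y(-\lambda,\eta)-Y(\lambda,\eta)],
\]
the first in the circular ensemble and the second in either ensemble. At the
hard edge $\Sigma_2=-2yY(\lambda,\eta)$. At $\eta=\infty$, the Morris
integral \cite[Ch.~4]{Fbook} says that $\EE e^{\Sigma_1}$ is the finite
product in (\ref{G}), while
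$\Sigma_2=\gamma(\pi\,\#\{j:|x_j|<\lambda\}-\lambda)$.

\emph{Step 1: bounds.} Let $\eta\ge2$. Since
$|\chi_1(x)-\re k(x-i)|\le CP_1(x)$, Lemma \ref{local} gives
$\|Y(x,\eta)\|_{L^r}\le C\sqrt r\ln\eta$. Hence
$\ln\EE e^{\pm2\Sigma}\le C\ln^2\eta$ for either statistic $\Sigma$. Let
$\EE_\Sigma$ denote expectation with the normalized weight $e^\Sigma$. By the
Jensen and Cauchy--Schwarz inequalities, any $U\ge0$ with $\EE e^{2U}\le C$
satisfies $\EE_\Sigma U\le\ln\EE_\Sigma e^U\le C\ln^2\eta$. Therefore
\begin{equation}\label{tilt}
\big(\EE_\Sigma|m(z)-i/2|^2\big)^{1/2}\le\frac{C\ln\eta}{M\sinh(\im z/M)},
\qquad\im z\ge1 .
\end{equation}

\emph{Step 2: fixed $\eta$.} The statistic
$Y(x,\eta)-\eta\re m(x+i\eta_1)$ has a summand bounded by
$C_{\eta,\eta_1}/(1+d^2)$ at distance $d$ from $x$. The subtracted term is
$O(\eta/\eta_1)$ in $L^1$. So $Y(x,\eta)$ is approximated in $L^1$, uniformly
in $x$ and large $M$, by sums of a compactly supported piecewise continuous
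function of $x_j-x$. With Step 1, this shows that $\EE e^{\Sigma_1}$ tends to
a limit $\Lambda(\eta)>0$ as $M\to\infty$. By reflection the limit is even in
$y$.

Now let $L\to\infty$, and choose $M=M(L)\ge L^2$ so large that two things
hold. First, the finite ensemble gives the expectation in the proposition up
to a factor $1+o(1)$. Second, it can be coupled to its limit so that, with
probability $1-o(1)$, the points in $[-3L,3L]$ agree to within $o(1)$. By
Lemma \ref{far}, for fixed $\eta$ and any $\lambda\sim L$,
\begin{equation}\label{loc}
\EE e^{\Sigma_2}\to\Lambda(\eta)^{2/\kappa}.
\end{equation}

\emph{Step 3: varying $\eta$.} As $\eta$ varies, move the particles and the
marked points $\pm\lambda$ along the odd vector field
\[
w(x)=-D\gamma\,[P_\eta(x-\lambda)-P_\eta(x+\lambda)].
\]
No particle crosses a marked point. Differentiating the change of variables,
we find that along $d\lambda/d\eta=w(\lambda)$,
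\begin{equation}\label{flow}
\frac{d}{d\eta}\ln\EE e^{\Sigma_2}
=\EE_{\Sigma_2}\Big[\partial_\eta\Sigma_2+\dv w+\sum_j\Phi(x_j)\Big],
\end{equation}
where
\[
\Phi(x)=\gamma P_\eta(x-\lambda)[w(x)-w(\lambda)]
-\gamma P_\eta(x+\lambda)[w(x)+w(\lambda)].
\]
With $z=\lambda+i\eta$, the field $w$ is $-D\gamma\im(v_z-v_{-\bar z})$ in the
bulk and $-D\gamma\im v_z$ at the hard edge. In (\ref{loop}) write
$m^2+\frac14=i(m-\frac i2)+(m-\frac i2)^2$. The linear part cancels
$\partial_\eta\Sigma_2$ exactly. By (\ref{tilt}) and Cauchy's formula for
$dm/dz$, the rest of $\dv w$ has expectation
$-(2\gamma\delta/M)\re\cot(z/M)+O(\eta^{-2}\ln^2\eta)$.

For the last term of (\ref{flow}) use
\[
\sum_j\Phi(x_j)-\frac1{2\pi}\int\Phi\,dx
=\frac1\pi\im\int_{\im\zeta=\eta/2}\Phi(\zeta)\,(m(\zeta)-\tfrac i2)\,d\zeta,
\]
with both integrals over one period. On this line
$|P_\eta(\zeta)|\le CP_\eta(\re\zeta)$ and $|P_\eta(\zeta)-1/2M|\le C/\eta$.
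Thus $\int|\Phi|\le C/\eta$, and the right side has expectation
$O(\eta^{-2}\ln\eta)$. With $d_\eta=P_\eta(0)-P_\eta(2\lambda)$ we obtain
$d\lambda/d\eta=-D\gamma d_\eta$ and
\begin{equation}\label{two}
\frac{d}{d\eta}\ln\EE e^{\Sigma_2}
=D\gamma^2(d_\eta-d_{2\eta})-\frac{2\gamma\delta}{M}\re\cot\frac zM
+O\Big(\frac{\ln^2\eta}{\eta^2}\Big).
\end{equation}
The same calculation applies to $\Sigma_1$, with $w=-(2y/h)P_\eta$ and
$\Phi=2yP_\eta\,(w-w(0))$. The position of the marked point is immaterial by
rotation invariance, and we get
\begin{equation}\label{one}
\frac{d}{d\eta}\ln\EE e^{\Sigma_1}
=\frac{y^2}{hM\sinh(\eta/M)}+O\Big(\frac{\ln^2\eta}{\eta^2}\Big).
\end{equation}

\emph{Step 4: integration.} Fix $\eta_0\ge2$ and put
$\epsilon=\eta_0^{-1}\ln^2\eta_0$. Integrate (\ref{one}) over
$(\eta_0,\infty)$ and let $M\to\infty$. By (\ref{G}),
\[
\Lambda(\eta_0)=G(y)\,(\eta_0/2)^{y^2/h}\,e^{O(\epsilon)}.
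\]
In (\ref{two}) take the trajectory with $\lambda(\infty)=L$. For constant
$\lambda$ of order $L$ we have
$\int_{\eta_0}^\infty d_\eta\,d\eta=\ln(2\lambda/\eta_0)+o(1)$, and $d_\eta$
increases with $\lambda$. Hence $\lambda=L+O(\ln L)$ along the trajectory, and
replacing $\lambda$ by $L$ changes the integral of (\ref{two}) by $o(1)$. The
integral of $M^{-1}\re\cot(z/M)$ tends to $\pi/2$. Using (\ref{loc}) at
$\eta_0$, we find
\[
\EE\,e^{\gamma(\pi\kappa\N(L)-L)}
=\Lambda(\eta_0)^{2/\kappa}\,(4L/\eta_0)^{D\gamma^2/2}\,
e^{-\pi\gamma\delta+O(\epsilon)+o(1)} .
\]
Since $2y^2/\kappa h=D\gamma^2/2$, the result follows on letting
$\eta_0\to\infty$.
\end{proof}

By Lemma \ref{basic}, $\N(L)$ has the law of
$\lfloor\Theta_L/\pi\kappa\rfloor$, and under the weight $e^{\gamma\Theta_L}$
the fractional part becomes uniform. Therefore, for every real $\gamma$,
\begin{equation}\label{const}
\lim_{L\to\infty}\frac{\EE e^{\gamma\Theta_L}}{e^{\gamma L}(2L)^{D\gamma^2/2}}
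=\frac{\pi\kappa\gamma}{1-e^{-\pi\kappa\gamma}}\,
G\Big(\frac{\kappa\gamma}2\Big)^{2/\kappa}e^{-\pi\delta\gamma}=e^{\Om-A}.
\end{equation}

\subsection{Chemical Potential of Order $L$}

Write $\DD=L\partial_L$ at fixed $\gamma$ and $\theta$, and put
$\bar\mu=1-\mu$ and $\rho=J/\mu\K$. We use the standard derivatives
\[
\frac{dJ}{d\mu}=\frac\K2,\qquad
\frac{d\K}{d\mu}=\frac{\rho\K}{2\bar\mu},\qquad
\frac{d\ln|q|}{d\mu}=\frac{\pi^2}{4\mu\bar\mu\K^2}.
\]
With (\ref{mu}) and (\ref{A}) they give
\begin{equation}\label{DA}
\DD\mu=-2\mu\rho,\qquad \DD A=-\frac{\mu L^2}{4D},\qquad
\partial_LA'=\frac{\pi}{2\K}.
\end{equation}
The scaling relation $(\DD+\gamma\partial_\gamma)A=2A+D\gamma^2/2$ then yields
\begin{equation}\label{Aprime}
A'=\frac{\pi L}{2\K}+D\gamma\Big[\ln\frac{LJ}{2\pi q}-1\Big],\qquad
A''=D\ln\frac{LJ}{2\pi q}.
\end{equation}
At fixed $\gamma$, expansion in $\mu$ shows that
$A=\gamma L+\frac12D\gamma^2\ln2L+o(1)$ as $L\to\infty$.

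We seek an approximate solution of $(\DD+\mathcal G)H=0$ in the form
\begin{equation}\label{H}
H_\gamma(\theta,L)=\frac{2\rho}{R}\exp\big(LS_0+S_1+L^{-1}S_2-\Om\big),
\qquad S_i=\int_0^\theta\sigma_i(\theta_1,\mu)\,d\theta_1 .
\end{equation}
Note that $\DD\Om=\DD A$. With $\sigma=\partial_\theta\ln H$, (\ref{gen})
gives
\begin{equation}\label{HJ}
H^{-1}(\DD+\mathcal G)H=\DD\ln H+L\sigma+D\partial_\theta(\sn^2\sigma)
+D\sn^2\sigma^2+\sn(\cs-g)\sigma .
\end{equation}
Let $\Delta=\sqrt{1-\mu\sn^2}$, and let
$Z=\mu\int_0^\theta(\cs^2-\rho)\,d\theta/\Delta$. This is Jacobi's zeta
function, which is odd and $\pi$-periodic. We cancel the first three orders
of (\ref{HJ}).

\emph{Order $L^2$.} The equation $\sigma_0+D\sn^2\sigma_0^2=-\mu/4D$ is solved
by
\[
\sigma_0=\frac{\Delta-1}{2D\sn^2}=-\frac{\mu}{2D(1+\Delta)} .
\]
Integration by parts gives
$S_0=-\sn\cs\,\sigma_0-(\mu/2D)\int_0^\theta\cs^2d\theta/\Delta$. So
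$\sigma_0$ has mean $-J/\pi D=\gamma/L$, and $LS_0-\gamma\theta$ is
$\pi$-periodic. Since $\partial_\mu\sigma_0=-1/4D\Delta$, we also get
$\DD(LS_0)=-L(\sn\cs\,\sigma_0+Z/2D)$.

\emph{Order $L$.} The terms cancel if
\begin{equation}\label{s1}
\Delta\sigma_1=-\tfrac12\partial_\theta\Delta+\sn g\sigma_0+Z/2D .
\end{equation}
This $\sigma_1$ is odd and $\pi\kappa$-periodic, so $S_1$ is
$\pi\kappa$-periodic.

\emph{Order $1$.} The terms cancel if
\begin{equation}\label{s2}
\Delta\sigma_2=\DD\ln\frac{R}{2\rho}-\mathcal E,\qquad
\mathcal E=D\partial_\theta(\sn^2\sigma_1)+D\sn^2\sigma_1^2
+\sn(\cs-g)\sigma_1+\DD S_1 .
\end{equation}
The Appendix shows that the average of $\mathcal E$ with the weight $1/\Delta$
equals $\DD\ln(R/2\rho)$. Hence $\sigma_2$ has mean zero and $S_2$ is
$\pi\kappa$-periodic. This condition is the origin of the amplitude $R$.

The three periodic functions $LS_0-\gamma\theta$, $S_1$ and $S_2$ vanish at
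$\theta=0$, so
\begin{equation}\label{level}
H_\gamma(\pi\kappa n,L)=\frac{2\rho}{R}\,e^{\pi\kappa n\gamma-\Om}.
\end{equation}

\begin{proposition}\label{mart}
Let $\C\subset(-1/\pi D,\infty)$ be a compact interval containing $0$.
Uniformly in $L_1\ge1$, in $\gamma$ with $\gamma/L_1\in\C$, and in bounded
stopping times $T\ge L_1$,
\[
\EE\,H_\gamma(\Theta_T,T)=e^{O(1/L_1)} .
\]
\end{proposition}

\begin{proof}
What remains of (\ref{HJ}) is a polynomial in $1/L$ without constant term. Its
coefficients are smooth in $(\theta,\mu)$ and periodic in $\theta$. For
$L\ge L_1$ the ratio $\gamma/L$ stays in $\C$, so the remainder is at most
$C/L$. Thus $e^{C/L}H_\gamma(\Theta_L,L)$ is a supermartingale and
$e^{-C/L}H_\gamma(\Theta_L,L)$ is a submartingale. The integrability needed
here follows from the exponential moments of $\Theta$.

Now keep $\gamma$ fixed and let $L\to\infty$. Then $\mu=O(1/L)$,
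$LS_0-\gamma\theta=O(L\mu^2)$, $S_1=O(\mu)$ and $2\rho/R\to1$. By
(\ref{const}), $\EE H_\gamma(\Theta_L,L)\to1$. Optional stopping completes
the proof. The constant $C$ depends only on $\beta$, $\alpha$ and $\C$, so no
uniformity in (\ref{const}) is needed.
\end{proof}

\section{The $n$th-Smallest-Eigenvalue Distribution}

\subsection{The Chemical Potential}

Barnes' asymptotic formula \cite{Ba}, in the variable $\zeta=z-(1+h)/2$, is
\[
\ln\Gamma_2(z)=-\frac{\zeta^2}{2h}\Big(\ln\zeta-\frac32\Big)
+\frac B2\ln\zeta+O(\zeta^{-2}).
\]
It holds in closed sectors that avoid the negative axis, and may be
differentiated. As $|y|\to\infty$ it gives
\begin{equation}\label{stirling}
\ln G(y)=-\frac{y^2}{h}\Big(\ln\frac{|y|}h-\frac32\Big)
+\pi\Big(\frac12-\frac1\beta\Big)|y|+\Big(2B-\frac12\Big)\ln|y|
+2\ln\Gamma_2(1)+O(|y|^{-1}).
\end{equation}
Let $\gamma/L$ lie in a compact subset of $(-1/\pi D,\infty)$, and write
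$V=\Omega''(\gamma,L)$. From (\ref{Aprime}) and (\ref{stirling}),
\begin{gather}
\Omega'=L\,\frac{\pi/2-J\K_*}{\K}+O(1),\qquad
\Omega'''=O\Big(\frac1{1+|\gamma|}\Big),\label{O1}\\
V=D\ln\frac{L}{1+|\gamma|}+O(1),\qquad
V=-D\ln|q|+O(\gamma^{-2})\quad(|\gamma|\ge1).\label{O2}
\end{gather}
So $c\le V\le C\ln L$ for large $L$.

The derivative of $\Om-\Omega$ decreases from $\pi\kappa$ to $0$ as $\gamma$
runs over $\mathbb R$, and its second derivative is $O((1+\gamma^2)^{-1})$.
Along any sequence $L\to\infty$ there is a subsequence on which either
$V\to\infty$ or $|\gamma|\to\infty$. It follows that
\begin{equation}\label{stable}
\Omega''(\gamma_1,\ell)\sim\Om''(\gamma_1,\ell)\sim V
\qquad\text{if }\gamma_1-\gamma=O(1),\ |\ell-L|\le\sqrt L .
\end{equation}
In particular $\Omega'$ and $\Om'$ are strictly increasing. The coefficient
of $L$ in (\ref{O1}) is positive, tends to $0$ as $\mu\to1$, and tends to
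$\infty$ as $\mu\to-\infty$. This proves the statement about roots in Theorem
\ref{main}.

\subsection{The Density of the $n$th Eigenvalue}

\begin{lemma}\label{lc}
Suppose $f_j\ge0$ and $f_j(x)\,dx\to f_\infty(x)\,dx$ vaguely, with
$f_\infty$ positive and continuous. Suppose that on each bounded interval
$f_je^{-Cx^2}$ is log-concave for some $C$ and all large $j$. Then
$f_j\to f_\infty$ locally uniformly.
\end{lemma}

\begin{proof}
We may take $C=0$. Let $x_j\to x$. Short intervals on either side of $x$
contain points where $f_j$ is at least its average over the interval. By
log-concavity, $\liminf f_j(x_j)\ge f_\infty(x)$. A short interval near $x$
also contains a point $x_j^*$ where $f_j$ is at most its average. Then
$f_j(x_j)\le f_j(x_j^*)^2/f_j(2x_j^*-x_j)$ gives the upper bound.
\end{proof}

It suffices to prove Theorem \ref{main} along subsequences. Let $L\to\infty$,
with $\gamma/L$ in a compact subset of $(-1/\pi D,\infty)$, and let $n$
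satisfy
\[
(\pi\kappa n-\Om'(\gamma,L))/\sqrt V\to u\in\mathbb R .
\]
Let $T$ be the point of $[L-\sqrt L,L+\sqrt L]$ nearest to $T_n$. This is a
stopping time. By Proposition \ref{mart}, the measure
$\widehat\PP=H_\gamma(\Theta_T,T)\,\PP$ has mass $1+o(1)$. By (\ref{H}),
\[
\Xi:=\partial_\gamma\ln H_\gamma(\Theta_T,T)=\Theta_T-\Om'(\gamma,T)+O(1),
\]
and by (\ref{level}) the error is $O(1/L)$ when $T=T_n$. The second
derivative of $\ln H_\gamma$ in $\gamma$ is $-\Om''+O(1/L)$. Apply Proposition
\ref{mart} at $\gamma+t/\sqrt V$ and use (\ref{stable}). This gives
\[
\int e^{t\Xi/\sqrt V}\,d\widehat\PP\to e^{t^2/2}\qquad(t\in\mathbb R).
\]
So under $\widehat\PP$ the variable $\Xi/\sqrt V$ converges to a standard
Gaussian.

Put $\omega=\pi/2\K$, evaluated at $(\gamma,L)$. By (\ref{DA}),
$\partial_\ell\Om'(\gamma,\ell)\sim\omega$ for $|\ell-L|\le\sqrt L$. If
$T_n<L-\sqrt L$ then $\Theta_T>\pi\kappa n$, and so $\Xi\ge c\sqrt L$.
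Similarly $\Xi\le-c\sqrt L$ if $T_n>L+\sqrt L$. Both events have vanishing
$\widehat\PP$-measure. On the remaining event,
\[
\Xi/\sqrt V=u-(1+o(1))\,\omega(T_n-L)/\sqrt V+o(1).
\]

Set $\ell(x)=L+x\sqrt V/\omega$ in the bulk and
$\ell(x)=L\exp(x\sqrt V/\omega L)$ at the hard edge. Define $F$ by
$e^{-F(\ell)}=H_\gamma(\pi\kappa n,\ell)$. Since $T_n$ has density
$p_\beta(n;\cdot)$, we have shown that
\begin{equation}\label{llt}
\frac{\sqrt V}{\omega}\,p_\beta(n;\ell(x))\,e^{-F(\ell(x))}
\longrightarrow\frac{e^{-(x-u)^2/2}}{\sqrt{2\pi}}
\end{equation}
vaguely. By (\ref{DA}), the second derivative of $F(\ell(x))$ in $x$ is
$O(V(1+|\gamma|)/L)$ for bounded $x$. This is bounded, by (\ref{O2}). Lemmas
\ref{basic}(b) and \ref{lc} now show that (\ref{llt}) holds locally
uniformly. Take $x=u=0$ and use (\ref{level}) and $\omega/2\rho=\pi\mu/4J$.
This proves (\ref{pmain}).

\subsection{The Probability of Exactly $n$ Eigenvalues}

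Now let $\Omega'=\pi\kappa n$. Along a subsequence, (\ref{llt}) applies to both
$n$ and $n+1$, and one of the following three cases occurs.

\emph{Case $\gamma\to+\infty$.} Here $u=0$ for the index $n$. Near $L$ we have
$\partial_\ell F\sim\gamma_*:=\gamma\pi\mu/4J$, which tends to infinity. By
(\ref{llt}), $p_\beta(n;L-t/\gamma_*)/p_\beta(n;L)\to e^{-t}$ locally
uniformly. Log-concavity dominates the tail, so
$\PP(\ell_n\le L)\sim p_\beta(n;L)/\gamma_*$. The same holds for $n+1$, and
$p_\beta(n+1;L)=O(e^{-\pi\kappa\gamma})\,p_\beta(n;L)$. Therefore
\[
E_\beta(n;L)=\PP(\ell_n\le L)-\PP(\ell_{n+1}\le L)\sim p_\beta(n;L)/\gamma_* .
\]
Since $e^{\Om-\Omega}\sim\pi\kappa\gamma$, this is (\ref{Emain}).

\emph{Case $\gamma\to-\infty$.} Now $u=0$ for the index $n+1$. The same
argument, applied to the right tails, gives
\[
E_\beta(n;L)=\PP(\ell_{n+1}>L)-\PP(\ell_n>L)\sim p_\beta(n+1;L)/|\gamma_*| .
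\]
Since $e^{\Om-\Omega-\pi\kappa\gamma}\sim\pi\kappa|\gamma|$, we again obtain
(\ref{Emain}).

\emph{Case of convergent $\gamma$.} Here $V\to\infty$ and $u=0$. Also
$\omega$, $R$ and $2\rho$ tend to one, and $\partial_\ell F=\gamma+O(1/L)$.
For continuous $\phi$ of compact support, Lemma \ref{basic}(a) gives
\begin{equation}\label{smear}
\int\phi(x(\ell))\,e^{-F(\ell)}E_\beta(n;\ell)\,d\ell
=\EE\int_{T_n}^{T_{n+1}}\phi(x(\ell))\,e^{-F(\ell)}\,d\ell .
\end{equation}
On $|\ell-L|\le\sqrt L$, the process $\Theta_\ell-\ell$ has total drift and
bracket $O(L^{-1/2})$. Its oscillation there is at most $L^{-1/8}$, except
with probability $O(e^{-cL^{1/4}})$. The exception is negligible, because
$F=O(\ln L)$ for bounded $x$. Outside it, $T_{n+1}-T_n=\pi\kappa+o(1)$
whenever $[T_n,T_{n+1}]$ meets the support of the integrand. By (\ref{llt}),
the right side of (\ref{smear}) is therefore
\[
\frac{1-e^{-\pi\kappa\gamma}}{\gamma}
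\int\phi(x)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx+o(1).
\]
Apply Lemmas \ref{basic}(b) and \ref{lc} to $\sqrt Ve^{-F}E_\beta(n;\cdot)$
and set $x=0$. This gives (\ref{Emain}) and completes the proof of Theorem
\ref{main}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
By (\ref{O1}), $|\gamma|$ is of order $L$. Put
$\Omega_0=-\mu L^2/8D+\pi\gamma L/4\K-\frac12D\gamma^2\ln|q|$. By
(\ref{stirling}),
\[
\Omega-\pi\kappa n\gamma=\Omega_0-\pi\kappa\hat n\gamma
+b_1\ln\frac{\kappa|\gamma|}{2}+\frac4\kappa\ln\Gamma_2(1)+O(1/L).
\]
The equation for $\mu$ in the corollary is $\Omega_0'=\pi\kappa\hat n$. Its
root is within $O(1/L)$ of the root in Theorem \ref{main}, so using it changes
the stationary value by $o(1)$. By homogeneity,
$2\Omega_0=-\mu L^2/4D+\gamma\Omega_0'$, which gives the exponential in
(\ref{explicit}). For the prefactor use $V\sim\pi D\K_*/\K$ and
$\frac12\kappa|\gamma|\cdot\pi\mu/4J=\beta|\mu|L/16$.
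\end{proof}

\subsection{The Generating Function}

\begin{proof}[Proof of Theorem \ref{theta}]
Choose a compact interval $\C\subset(-1/\pi D,\infty)$ whose interior contains
$0$ and the given compact set. Proposition \ref{mart} shows that
$\EE e^{\pi\kappa\gamma_1\N(L)}\le e^{\Omega(\gamma_1,L)+O(L)}$ for
$\gamma_1/L\in\C$. Apply this at the two endpoints of $\C$ and use
$\Omega''\ge c$. By Chebyshev's inequality, the $n$ for which
$\Omega'=\pi\kappa n$ has no root in $L\C$ contribute at most
$e^{\Omega-cL^2}$ to the expectation.

For the other $n$, call the root $\gamma_n$ and put
$u_n=(\pi\kappa n-\Omega'(\gamma,L))/\sqrt V$. When $u_n$ is bounded, Theorem
\ref{main} and (\ref{stable}) give
\[
e^{\pi\kappa n\gamma}E_\beta(n;L)\sim
Re^{\Omega}\,\frac{\pi\kappa}{\sqrt{2\pi V}}\,e^{-u_n^2/2}.
\]
In general $\gamma_n$ minimizes
$\Omega(\gamma_1,L)-\pi\kappa n(\gamma_1-\gamma)$ over $\gamma_1\in L\C$. The
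choices $\gamma_1=\gamma\pm V^{-1/2}$ bound the minimum by $\Omega-|u_n|+C$.
Moreover $|\gamma_n-\gamma|\le C|u_n|\sqrt V$, so (\ref{O2}) gives
$V/\Omega''(\gamma_n,L)\le C(1+|u_n|)$. Each term is thus at most
$Ce^\Omega V^{-1/2}e^{-|u_n|/2}$, and we may sum over $n$. The resulting
Gaussian sum is bounded below because $V\ge c$. Poisson summation puts it in
the stated form.
\end{proof}

By (\ref{O2}), when $\gamma$ is of order $L$ the theta function has nome
$|q|^{4/\kappa\beta}+o(1)$. Its oscillation is then of relative order one,
for every $\beta$.

\subsection{Comparison With Exact Results}

The following two limits lie outside the range of our theorems. They serve as
independent checks on the constants.

In the bulk with $\beta=2$, letting $n/L\to0$ turns the right side of
(\ref{explicit}) into
\[
2^{1/3}e^{4\zeta'(-1)}L^{-1/4}n^{-1/12}(n/4L)^{n^2/2}e^{-L^2/8+nL-3n^2/4}.
\]
This is the large-$n$ form of the known asymptotics at fixed $n$ \cite{BTW},
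including the Widom--Dyson constant.

At the hard edge, for all $\beta$ and $\alpha$, letting $L/n\to0$ turns it
into
\[
\sqrt h\,\Gamma_2(1)^2\,(h\hat n/2)^{2B-1/2}\,(4\hat n/L)^{ha^2/2}\,
\big(e^{3/2}L/16\hat n\big)^{\beta\hat n^2},\qquad\hat n=n+a/2 .
\]
The leading term of $E_\beta(n;L)$ as $L\to0$ is given by Selberg's integral:
\[
\Big(\frac{hL}{4}\Big)^{\beta n(n+a)}\prod_{j=1}^n
\frac{\Gamma(jh)\,\Gamma(1+(j-1)h)}{\Gamma((a+n+j)h)\,\Gamma(1+(a+n+j-1)h)} .
\]
Barnes' formula shows that the two expressions agree as $n\to\infty$.

\section{Conclusions}

We have obtained the distribution of the $n$th smallest eigenvalue at the hard
edge, and its counterpart in the bulk, up to a factor $1+o(1)$ whenever $n$
and $L$ are large and comparable. The result holds for every $\beta>0$ and
$\alpha>-1$. Beyond the electrostatic energy there are three effects: the
entropic shift of the charge, the amplitude $R$, and one double gamma factor
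$G$ for each endpoint of the interval that lies inside the fluid.

The comparisons above suggest that (\ref{Emain}) remains true as $n\to\infty$
uniformly in all $L>0$. We have not proved this, and our argument gives no
rate of convergence. The joint density of all $n$ smallest eigenvalues, with
$n$ growing, is also not treated here.

\appendix
\section{Evaluation of the Elliptic Averages}

Let $\av{\phi}=(4\K)^{-1}\int_0^{2\pi}\phi\,d\theta/\Delta$. We must show that
the function $\mathcal E$ of (\ref{s2}) satisfies
$\av{\mathcal E}=\DD\ln(R/2\rho)$. By analyticity we may take $0<\mu<1$. Put
\[
X=1-2\rho,\qquad W=\frac{\mu\rho}{\bar\mu},\qquad
U=\cs+\frac{\sn Z}{\Delta},\qquad\tilde Z=Z-\frac{\mu\sn\cs}{\Delta}.
\]
Then $\DD\ln(\mu/J)=X$, $\DD\ln\bar\mu=2W$ and $\DD\ln\K=-\rho W$. So the
claim is
\begin{equation}\label{claim}
\av{\mathcal E}=(b_1+1)X+2b_2W-\tfrac12\rho W .
\end{equation}

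Integrate the first term of $\mathcal E$ by parts, insert (\ref{s1}) and
complete the square. This gives
\begin{equation}\label{sq}
4D\av{\mathcal E}=\Big\langle\Big(U-\frac g\Delta\Big)^2-(g-\cs)^2
-\frac{D^2\mu^2\sn^4\cs^2}{\Delta^4}
-\frac{2D(g-\cs)\mu\sn^2\cs}{\Delta^2}+4D\,\DD S_1\Big\rangle .
\end{equation}
The standard $\mu$-derivatives of the incomplete elliptic integrals give
$\partial_\mu Z=Z/2\mu-\mathsf E\tilde Z/2\mu\bar\mu\K$. Also
$\Delta\partial_\theta\tilde Z=\bar\mu/\Delta^2-\mathsf E/\K$. Differentiation
in $\theta$ then verifies that
\[
\partial_\mu\int_0^\theta\frac Z\Delta\,d\theta
=\frac{\tilde Z^2}{4\mu\bar\mu}+\frac{\sn^2}{4\Delta^2}.
\]
The other parts of $\partial_\mu S_1$ are elementary, since
$\int_0^\theta\sn\Delta^{-3}=(1-\cs/\Delta)/\bar\mu$ and
$\int_0^\theta\sn\cs\Delta^{-3}=(1/\Delta-1)/\mu$. The result is
\begin{equation}\label{DS1}
4D\,\DD S_1=-(2D+1)\frac{\mu\rho\,\sn^2}{\Delta^2}
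+2\nu W\Big(1-\frac\cs\Delta\Big)+2Q\rho\Big(\frac1\Delta-1\Big)
-\frac{\rho}{\bar\mu}\tilde Z^2 .
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c||c|c|}\hline
Function&Average&Function&Average\\\hline
$\cs^2$&$\rho$&$\mu^2\sn^4\cs^2/\Delta^4$&$(W-4X)/3$\\
$\mu\cs^4$&$(\bar\mu+2(\mu-\bar\mu)\rho)/3$&$U\cs/\Delta$&$\rho\av{1/\Delta}$\\
$\cs^2/\Delta^2$&$1-\rho$&$\tilde Z^2$&$\av{Z^2}$\\
$\mu\sn^2/\Delta^2=\Delta^{-2}-1$&$W$&$U^2$&
$\rho\av{Z^2}/\bar\mu+\rho W+(1+\rho-W)/3$\\\hline
\end{tabular}
\caption{The averages needed in (\ref{sq}) and (\ref{DS1}).}
\end{table}

To verify the Table, use the variable $t=\int_0^\theta d\theta/\Delta$, in
which $\av{\cdot}$ is a uniform average and $dZ/dt=\mu(\cs^2-\rho)$. The shift
$t\mapsto t+\K$ preserves averages and sends
\[
(\sn,\cs,\Delta,Z)\quad\text{to}\quad
(\cs/\Delta,\,-\sqrt{\bar\mu}\,\sn/\Delta,\,\sqrt{\bar\mu}/\Delta,\,\tilde Z).
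\]
The entry for $\cs^2$ is the definition of $\rho$, and that for $\mu\cs^4$ is
$\av{d(\sn\cs\Delta)/dt}=0$. The other even rational functions of $\Delta$ are
combinations of $\Delta^2,1,\Delta^{-2},\Delta^{-4}$, which the shift reduces
to these two entries. For $U\cs/\Delta$, integrate by parts using
$d\Delta^{-1}/dt=\mu\sn\cs/\Delta^2$. Finally, $\sqrt{\bar\mu}\,U$ is the shift
of $\sn\Delta-\cs Z$, while
\[
\av{\cs^2Z^2}=\rho\av{Z^2},\qquad
2\av{\sn\cs\Delta Z}=\mu\av{\cs^4}-\mu\rho^2 .
\]

Now substitute the Table into (\ref{sq}) and (\ref{DS1}). Terms that are odd
under $\theta\mapsto\theta+\pi$ vanish, and the terms in $\av{Z^2}$ and
$\av{1/\Delta}$ cancel. What remains is
\[
4D\av{\mathcal E}=\Big[\frac13+Q^2+\frac43D^2-2D(Q-1)\Big]X
+\Big[\nu^2+2\nu-\frac{1+D^2}{3}\Big]W-2D\rho W .
\]
For $(D,\nu,Q)=(1/h,0,1)$ and for $(D,\nu,Q)=(2/h,-2a-1,1+2/h)$, the two
brackets equal $4D(b_1+1)$ and $8Db_2$. This proves (\ref{claim}).

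\end{document}
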